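# False positives and Fuller chattering in the structured sparse support vector machine

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For ordered features, a sparsity penalty is often combined with a penalty on the squared second differences of the coefficients. Selection theory for such estimators covers the case where the second penalty is too weak to alter the support. In this article, we determine what the structured sparse support vector machine selects when the smoothing parameter $\lambda_2$ is large. The fitted coefficients spill over the boundary of a true block, and they reach zero only through a cascade of lobes of alternating sign. Successive lobe lengths have ratio close to $\rho=4.1301\ldots$, the ratio in Fuller's optimal control problem, and the cascade contains $\log\lambda_2/(4\log\rho)+O(1)$ sign changes. This law is the same for the lasso, SCAD and MCP, and it survives noise of the order of the sparsity penalty. For Gaussian autoregressive features we also obtain, with sharp constants, the numbers of false positives and of sign changes beside a block. The results cover global minimizers of the non-convex problem.

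**KEYWORDS** Structured sparsity; support vector machine; spline penalty; false positives; Fuller phenomenon

## 1. Introduction

In many classification problems the features have a natural order, as the intensities in a mass spectrum do. Given labels $y_i\in\{1,-1\}$ and features $x_i\in\mathbb R^p$, Fang, Wang, Zhang and Zhang [6] fit a support vector machine (SVM) by minimizing

$$Q_n(\beta)=L_n(\beta)+\sum_{j=1}^p p_{\lambda_1}(|\beta_j|)+\lambda_2\|D\beta\|^2,\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta).\tag{1}$$

Here $\ell$ is the Huberized hinge loss, $p_{\lambda_1}$ is SCAD [5] or MCP [18], and $D$ is the $(p-2)\times p$ matrix of second differences. Related proposals for regression include the fused lasso [15], the smooth-lasso [9], and the spline-lasso and spline-MCP [8]. Error bounds for a recent grouped method are given in [16].

The selection theory for quadratic smoothing consists of sufficient conditions for recovering the true support [6,9,10]. Huang, Ma, Li and Zhang [10], for instance, require $\lambda_1$ to dominate the pull of the quadratic penalty on the null coordinates. The conditions for the local oracle property in [6] force $\lambda_2\to0$ (Remark 2.1). However, the spline penalty averages over about $\lambda_2^{1/4}$ neighbouring features, so substantial smoothing needs a large $\lambda_2$. The sparsity penalty then asks a selected block to stop, while the spline penalty resists an abrupt stop. How does the block end?

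We show that it ends by chattering. This behaviour is classical in continuous optimal control. Fuller [7] found an optimal trajectory with infinitely many switches in geometric progression, and Berkovitz and Pollard [2] studied a variational problem that combines an $L_1$ term with a bending energy. The underlying equation is $Y''''=-\operatorname{sgn}Y$; see also [4,17]. The constant $\rho$, and the reduction of this equation to a return map, come from that literature. The damped oscillation of the linear spline smoother is also known [14]. As far as we know, Fuller's phenomenon has not been identified in penalized variable selection. The nearest analogue we know is the staircase effect of trend filtering [13], which concerns false knots.

We make three contributions. First, we prove a discrete version of Fuller's phenomenon that tolerates noise, and we count its sign changes up to a bounded error. Second, we obtain a substitute for the oracle property when $\lambda_2\to\infty$: all false positives lie close to the true support. Third, beside a block whose coefficients have size $B$ near its boundary, we show that the number of spurious sign changes is

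$$\frac1\pi\log\frac B{\lambda_1}+\frac{\log\lambda_2}{4\log\rho}+O(1),$$

and we find the number of false positives with its leading constant.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses their scope. The conditions and proofs are in the Appendices.

## 2. The support of the structured sparse SVM

### 2.1. Methodology

We use the loss of [6], namely $\ell(t)=0$ for $t>1$, $\ell(t)=(1-t)^2/4$ for $|t|\le1$, and $\ell(t)=-t$ for $t<-1$. As in the theory of that paper, we omit the intercept. The penalty may be any continuously differentiable function on $[0,\infty)$ with

$$p_\lambda(0)=0,\qquad(\lambda-t)_+\le p'_\lambda(t)\le\lambda.\tag{2}$$

The lasso, SCAD and MCP all satisfy (2).

Write $g=\nabla L_n(\beta)$. We call $\beta$ *stationary* if, for every $j$,

$$g_j+2\lambda_2(D^\top D\beta)_j+p'_{\lambda_1}(|\beta_j|)s_j=0,\tag{3}$$

where $s_j\in[-1,1]$, and $s_j=\operatorname{sgn}\beta_j$ when $\beta_j\ne0$. Every local minimizer is stationary.

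Let $\Delta u_j=u_{j+1}-u_j$. We use centred higher differences, $\Delta^2u_j=u_{j+1}-2u_j+u_{j-1}$ and $\Delta^4=\Delta^2\Delta^2$. Put

$$h=\lambda_2^{1/4},\qquad u=2\lambda_2\beta/\lambda_1.$$

For $3\le j\le p-2$, equation (3) becomes

$$\Delta^4u_j=-s_j+e_j,\qquad e_j=-\frac{g_j}{\lambda_1}+\Big\{1-\frac{p'_{\lambda_1}(|\beta_j|)}{\lambda_1}\Big\}s_j.\tag{4}$$

An index $m$ is an *edge* if $\beta_{m-3}=\dots=\beta_m=0\ne\beta_{m+1}$. Right-hand edges are treated by reflection. A *lobe* is a maximal run of consecutive coefficients with the same non-zero sign. We write $N(s,t)$ for the number of sign changes in $(\beta_j)_{s\le j\le t}$ after zeros are deleted.

**Remark 2.1:** Suppose the true vector $\beta^*$ has an edge. Then $\|D\beta^*\|$ is at least its smallest non-zero entry in magnitude. In the notation of [6], Conditions A.2 and A.5 there give $\lambda_2=O(n^{c_1/2-c_2})=o(n^{c_1-1/2})$, which tends to zero. Some such restriction is unavoidable. At an edge with $|g_{m-1}|\le\lambda_1$, equation (3) at $m-1$ gives $|\beta_{m+1}|\le\lambda_1/\lambda_2$. The oracle argument needs every non-zero coefficient to exceed $a\lambda_1$, where $a$ is the SCAD or MCP parameter, and this is then impossible for $\lambda_2\ge1/a$.

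### 2.2. Chattering at an edge

Let

$$\rho=\frac{3+\sqrt{33}+\sqrt{26+6\sqrt{33}}}4=4.1301\ldots$$

be the largest real root of $\rho^4-3\rho^3-4\rho^2-3\rho+1=0$. The first theorem is deterministic and holds for any differentiable $L_n$. In particular, it applies to the spline-lasso and spline-MCP.

**Theorem 2.1:** *Fix $\epsilon\in[0,1)$ and $K>0$. There are $\delta,C>0$, depending only on $\epsilon$ and $K$, with the following property. Let $\lambda_2\ge C$, and let $m\le p-h-2$ be an edge of a stationary point such that*

$$\Big|\sum_{k=i}^jg_{m+k}\Big|\le\lambda_1\Big\{\epsilon\sqrt{j-i+1}+K(j-i+1)\frac{j+2}h\Big\},\qquad-1\le i\le j\le h.\tag{5}$$

*Then*

$$\Big|N(m,m+\delta h)-\frac{\log\lambda_2}{4\log\rho}\Big|\le C.$$

*Moreover, let $l_k$ be the length of the $k$th lobe after $m$, and $M_k$ its largest absolute coefficient. If $k\ge C$ and lobe $k+1$ ends before $m+\delta h$, then*

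$$\Big|\frac{l_{k+1}}{l_k}-\rho\Big|+\Big|\frac{M_{k+1}}{M_k}-\rho^4\Big|\le C\Big(\rho^{-k/2}+\frac{\rho^k}h\Big).$$

The first term in (5) allows noise as large as any fixed fraction of $\lambda_1$. The second allows for the effect of the fitted coefficients on the gradient. We next show that (5) holds for the SVM.

### 2.3. Asymptotic properties

We work in the model used for the simulations in [6]. The features are $N(0,\Sigma)$ with $\Sigma_{jk}=r^{|j-k|}$, and the labels follow a logistic or probit model with coefficient vector $\theta$. By Lemma A.3, the minimizer of the population loss is a positive multiple of $\theta$. Let $\mathcal A$ be their common support.

As in [12], we treat all stationary points in an $\ell_1$ ball at once. For a radius $R=R_n$, let

$$\mathcal S_n=\{\beta\text{ stationary}:\ Q_n(\beta)\le Q_n(0),\ \|\beta\|_1\le R\}.$$

**Theorem 2.2:** *Assume Conditions A.1 and A.2. There is a constant $C_*$, independent of $R$, such that the following hold with probability tending to one, where $d_n=C_*h\log(\lambda_2/\lambda_1)$.*

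*(i) Every $\beta\in\mathcal S_n$ has $\beta_j=0$ whenever $\operatorname{dist}(j,\mathcal A)\ge d_n$.*

*(ii) Let $\mathcal A^+=\{j:\operatorname{dist}(j,\mathcal A)\le2d_n\}$. If $R\ge C_*|\mathcal A^+|^{1/2}$, then $\mathcal S_n$ contains a local minimizer of $Q_n$.*

*(iii) If $R\ge C_*/\lambda_1$, then global minimizers of $Q_n$ exist, and all of them belong to $\mathcal S_n$.*

The radius in (iii) is compatible with Condition A.2 whenever $\log p=o(n\lambda_1^4)$. Thus $p$ may grow exponentially in a power of $n$.

Now let a true block begin at $j_0+1$, after at least $3T$ null features. Condition A.3 describes its boundary; in it, $B$ is the size of the true coefficients at distance $h$ inside the block. Let

$$\mathrm{FP}=\#\{j\in(j_0-T,j_0]:\beta_j\ne0\},\qquad\varpi(\beta)=\Pr(|x^\top\beta|\le1).$$

Thus FP counts the false positives beside the block, and $\varpi(\beta)$ is the probability that a new observation falls inside the margin.

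**Theorem 2.3:** *Assume Conditions A.1–A.3. With probability tending to one, every $\beta\in\mathcal S_n$ satisfies*

$$\mathrm{FP}=2\Big\{\frac{(1-r)\lambda_2}{(1+r)\varpi(\beta)}\Big\}^{1/4}\log\frac B{\lambda_1}+O(\lambda_2^{1/4}),\tag{6}$$

$$N(j_0-T,j_0)=\frac1\pi\log\frac B{\lambda_1}+\frac{\log\lambda_2}{4\log\rho}+O(1).\tag{7}$$

*The error terms are uniform over $\mathcal S_n$, on which $\varpi$ is bounded away from zero. The leftmost of these false positives follows an edge at which (5) holds with $\epsilon=1/2$ and a fixed $K$, so Theorem 2.1 applies there.*

The two terms in (7) come from different regions. Where the spurious coefficients are larger than $\lambda_1$, they follow the linear spline smoother and form lobes of nearly equal length. Where they are smaller, the corner of the penalty at zero takes over and the lobes shrink geometrically. The concave part of SCAD or MCP affects neither term.

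## 3. Examples

**Example 3.1:** Take $e_j=0$ in (4), with an edge at $0$ and $s_{-1}=s_0=-1$. The recursion gives

$$u_1,u_2,\ldots=1,\ 5,\ 13,\ 25,\ 40,\ 56,\ 70,\ 78,\ 75,\ 55,\ 11,\ -65,\ \ldots$$

If $i_k$ is the first index of lobe $k$, then over the range of Table 1,

$$u_j=\binom{j+3}4+2\sum_{k:\,i_k\le j}(-1)^k\binom{j-i_k+2}4.$$

**Table 1.** The first four lobes in Example 3.1.

| Lobe | Indices | Length | Ratio to previous length |
|---|---|---|---|
| 1 | 1–11 | 11 | |
| 2 | 12–57 | 46 | 4.182 |
| 3 | 58–247 | 190 | 4.130 |
| 4 | 248–1032 | 785 | 4.132 |

**Example 3.2:** Let $p=n^2$, $j_0=\lfloor p/2\rfloor$ and $q=\lfloor n^{1/5}\rfloor$. Let $\theta_{j_0+k}=q^{-1/2}\sin(\pi k/q)$ for $0<k<q$, with all other entries zero. This sine arch is one of the shapes used in [6]. Take $\lambda_1=n^{-0.24}$ and $\lambda_2=n^{0.4}$.

The conditions hold with $R=C_*/\lambda_1$, $T=n$, $\alpha=1$ and $B=\pi n^{-1/5}$. With probability tending to one, every global minimizer has of order $n^{0.1}\log n$ false positives on each side of the arch. The two terms in (7) are about $0.013\log n$ and $0.071\log n$, so asymptotically most of the sign changes come from chattering.

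## 4. Discussion

We have described the support of the structured sparse SVM under strong smoothing. It stays close to the true support, but a block boundary acquires a band of false positives with a predictable width and sign pattern. In an application, small alternating coefficients beside a strong peak should therefore not be read as evidence of opposing effects.

The chattering is caused by the use of second differences. With squared first differences, (4) becomes $\Delta^2u_j=s_j-e_j$. As long as $|e_j|<1$, a solution that leaves zero upwards stays convex and increasing, so it does not change sign.

The results have three limitations. The chattering count grows slowly: one more lobe requires multiplying $\lambda_2$ by $\rho^4\approx291$, so our expansions give no numerical prediction for the values $\lambda_2\le2$ used in [6]. Theorems 2.2 and 2.3 assume Gaussian autoregressive features. Finally, $\lambda_1$ must exceed the noise level, which a cross-validated choice need not do. The shape of the support below that level remains open.

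## Appendices

### Appendix 1. Regularity conditions

**Condition A.1:** The observations are independent copies of $(x,y)$, where $x\sim N(0,\Sigma)$ and $\Sigma_{jk}=r^{|j-k|}$ for a fixed $r\in[0,1)$. Also $\Pr(y=1\mid x)=G(x^\top\theta)$, where $G$ is the logistic or standard normal distribution function and $\|\theta\|=O(1)$.

**Condition A.2:** $\lambda_1\to0$, $\lambda_2\to\infty$, $h=o(p)$, $R\ge1$, and $R\sqrt{\log p/n}=o(\lambda_1)$.

**Condition A.3:** We have $\log(1/\lambda_1)=O(h)$. The integers $j_0,T$ satisfy $3T\le j_0\le p-3T$ and $h\log(\lambda_2/\lambda_1)=o(T)$, and $\theta_j=0$ for $j_0-3T<j\le j_0$. There are constants $\alpha,K_0\ge0$ and a sequence $B$ with $B/\lambda_1\to\infty$ such that

$$\theta_{j_0+\lceil th\rceil}/B\to t^\alpha\quad(t>0),\qquad|\theta_{j_0+k}|\le K_0B(1+k/h)^{K_0}\quad(k\ge1).$$

**Remark A.1:** Condition A.3 allows a block to begin with a jump ($\alpha=0$), a corner ($\alpha=1$) or a tangency ($\alpha=2$). It implies $B=O(1)$. The eigenvalues of $\Sigma$ lie in $[1/f,f]$, where $f=(1+r)/(1-r)$. Below, $c$ and $C$ are positive constants that may change from line to line.

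### Appendix 2. Some lemmas

The first lemma says that a solution which has left zero must grow at the full quartic rate. Its proof is a discrete energy argument in the spirit of [3].

**Lemma A.1:** *Let $u_j=0$ for $j\le0$ and $u_1\ne0$. Suppose that $|\Delta^4u_j|\le K$ and $u_j\Delta^4u_j\le-|u_j|/K$ for $j\le J$. Put $v=\Delta^2u$ and $W_j=v_j\Delta u_j-u_j\Delta v_j$. For $2\le j\le J$, with constants depending only on $K$:*

*(a) $W_j\ge cj^5$;*

*(b) if $u_j=0$, then $u_{j-1}u_{j+1}<0$;*

*(c) $u$ has at most $C$ sign changes between $j$ and $\min(2j,J)$.*

**Proof:** Repeated summation of $|\Delta^4u_j|\le K$ gives, for $1\le j\le J$,

$$|\Delta v_j|\le Cj,\quad|v_j|\le Cj^2,\quad|\Delta u_j|\le Cj^3,\quad|u_j|\le Cj^4.\tag{A.1}$$

Since $W_j=v_ju_{j+1}-u_jv_{j+1}$, we have $W_{-1}=0$, $W_0=u_1^2>0$, and

$$w_j:=W_j-W_{j-1}=v_j^2-u_j\Delta^4u_j\ge v_j^2+|u_j|/K.\tag{A.2}$$

If $u_j=0$, then $W_j=v_ju_{j+1}$ and $W_{j-1}=-v_ju_{j-1}$ are both positive. This proves (b).

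Since $u_1\ne0$, we have $|v_0-2v_1+v_2|\ge1/K$, and hence $W_2\ge1/(6K^2)$. Fix $j\ge2$ and let $k=\lceil W_j^{1/5}\rceil\le CW_j^{1/5}$. By (A.2), the averages of $v_{j-i}^2$ and $|u_{j-i}|$ over $0\le i\le k$ are $O(k^4)$.

The maximum modulus of an affine function on $\{0,\ldots,k\}$ is at most an absolute constant times its average modulus. Apply this to the expansion $v_{j-i}=v_j-i\Delta v_j+O(k^2)$. It gives $|\Delta v_j|\le Ck$ and $|v_{j-i}|\le Ck^2$. Then $u_{j-i}=u_j-i\Delta u_j+O(k^4)$, and the same argument gives $|\Delta u_j|\le Ck^3$. Therefore

$$W_j\le C\big(w_j^{1/2}W_j^{3/5}+w_jW_j^{1/5}\big),$$

so $w_j\ge cW_j^{4/5}$. By concavity, $W_j^{1/5}-W_{j-1}^{1/5}\ge w_j/(5W_j^{4/5})\ge c$. Summing proves (a).

If $u_ju_{j+1}\le0$, then $|u_j|\le|\Delta u_j|$, so (a) and (A.1) give $|\Delta u_j|\ge cj^3$. By the bound on $v$, the sequence $u$ is strictly monotone for the next $cj$ steps, or until $J$. This proves (c). ∎

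The next lemma concerns the return map of the continuous Fuller problem. Its fixed point is classical [7,17]. We include a proof because we need the contraction constant.

**Lemma A.2:** *For $\sigma\ge0$, the polynomial*

$$P_\sigma(\tau)=\frac{\sigma^2\tau}2+\frac{\sigma\tau^2}2+\frac{\tau^3}6-\frac{\tau^4}{24}$$

*has a unique positive root $\tau(\sigma)$, which is simple and at least $4$. The map*

$$F(\sigma)=\frac12-\frac{\sigma+1/2}{\{\tau(\sigma)-1\}^2}$$

*sends $[0,\infty)$ into itself and satisfies $|F'|\le1/6$. Its fixed point $\sigma_*$ has $\tau(\sigma_*)=1+\rho$.*

**Proof:** The root equation is $1=4/\tau+12\sigma/\tau^2+12\sigma^2/\tau^3$. The right side has a negative derivative in $\tau$, which gives the first claim. Implicit differentiation gives

$$\tau'=\frac{3\tau(\tau+2\sigma)}{(\tau+3\sigma)^2}\in(0,3].$$

Also $\tau^2\ge4\tau+12\sigma$, so $(\tau-1)^2\ge9+12\sigma\ge6(2\sigma+1)$. Hence $F\ge5/12$ and

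$$F'=-\frac1{(\tau-1)^2}+\frac{(2\sigma+1)\tau'}{(\tau-1)^3}\in\Big[-\frac19,\frac16\Big].$$

At the fixed point, put $z=\tau-1\ge3$. Then $\sigma_*=(z^2-1)/\{2(z^2+1)\}$, and the root equation becomes

$$(z-3)(z^2+1)^2=6(z-1)(z^2+1)+3(z-1)^2.$$

This is $z(z^4-3z^3-4z^2-3z+1)=0$. Thus $z+1/z=(3+\sqrt{33})/2$, and $z=\rho$. ∎

Let $L=\mathbb EL_n$ and $\xi(\beta)=\nabla L_n(\beta)-\nabla L(\beta)$.

**Lemma A.3:** *Assume Conditions A.1 and A.2. Then*

$$g=\kappa_1\Sigma\beta-\kappa_2\Sigma\theta+\xi(\beta),\qquad\kappa_1=\varpi(\beta)/2,\quad\kappa_2=\mathbb EG'(x^\top\theta).\tag{A.3}$$

*There is a sequence $\epsilon_n\to0$ such that, with probability tending to one:*

*(a) $|\sum_{j\in I}\xi_j(\beta)|\le\epsilon_n\lambda_1|I|^{1/2}$ for all intervals $I$ and all $\|\beta\|_1\le R$;*

*(b) $Q_n(\beta)\le Q_n(0)$ implies $\|\beta\|\le C$ and $\|\beta\|_1\le C/\lambda_1$.*

**Proof:** Let $\psi(t)=\max\{-1,\min(t,1)\}$. Then $y\ell'(yt)=\{\psi(t)-y\}/2$, and Gaussian integration by parts gives (A.3).

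We use the contraction inequality [11, Theorem 4.12] in the following form. Let $\varepsilon_i$ be independent random signs, and let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For any bounded set of vectors $t$ and any $k\ge1$, the $L^k$ norm of $\sup_t|\sum\varepsilon_i\varphi_i(t_i)|$ is at most twice that of $\sup_t|\sum\varepsilon_it_i|$.

Fix $I$, and put $\zeta_i=|I|^{-1/2}\sum_{j\in I}x_{ij}$ and $k=\lceil\log p\rceil=o(n)$. Symmetrize, and apply the inequality conditionally with $\varphi_i(t)=\zeta_i\psi(t/\zeta_i)$ and $t_i=\zeta_ix_i^\top\beta$. This gives

$$\Big\|\sup_{\|\beta\|_1\le R}\Big|\frac1n\sum_i\zeta_i\psi(x_i^\top\beta)-\mathbb E\zeta_1\psi(x_1^\top\beta)\Big|\Big\|_{L^k}\le4R\Big\|\max_j\Big|\frac1n\sum_i\varepsilon_i\zeta_ix_{ij}\Big|\Big\|_{L^k}\le CR\sqrt{\frac kn}.$$

The last step uses Bernstein's inequality for the sub-exponential variables $\varepsilon_i\zeta_ix_{ij}$, and $p^{1/k}\le e$. The centred average of $\zeta_iy_i$ has $L^k$ norm at most $C\sqrt{k/n}$. Maximizing over at most $p^2$ intervals costs a factor $e^2$. Markov's inequality and Condition A.2 now prove (a).

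For (b), note that $Q_n(0)=1/4$, and that $p_\lambda(t)\ge\lambda\min(t,\lambda)/2$ by (2). So at most $1/(2\lambda_1^2)$ entries exceed $\lambda_1$ in magnitude, and the magnitudes of the others sum to at most $1/(2\lambda_1)$. Therefore

$$\|\beta\|_1\le(1+\|\beta\|)/\lambda_1.$$

Since $\ell(t)\ge(-t)_+$, we also have $L(\beta)\ge\mathbb E\{|x^\top\beta|G(-|x^\top\theta|)\}\ge\|\beta\|/K_1$ for a constant $K_1$.

Suppose $\|\beta\|>K_1$, and let $\beta'=K_1\beta/\|\beta\|$. Then $L(\beta')\ge1$, while $L_n(\beta')\le1/4$ by convexity, and $\|\beta'\|_1\le(1+K_1)/\lambda_1$. Since $\ell$ is 1-Lipschitz, symmetrization and contraction bound the expected supremum of $|L_n-L|$ over this $\ell_1$ ball by $C\lambda_1^{-1}\sqrt{\log p/n}=o(1)$. With probability tending to one, no such $\beta$ exists. ∎

In the remaining statistical arguments we work on the event of Lemma A.3, with $n$ large. For bounded $\|\beta\|$, both $\kappa_1$ and $\kappa_2$ are of order one. The next proof uses exponential weights as in [1].

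**Lemma A.4:** *Assume Conditions A.1 and A.2. Let $Q_n(\beta)\le Q_n(0)$ and $\|\beta\|_1\le R$, and suppose that (3) holds wherever $\beta_j\ne0$. If $C_*$ is large enough, then $\beta_j=0$ and $|g_j|\le\lambda_1/2$ whenever $\operatorname{dist}(j,\mathcal A)\ge d_n$.*

**Proof:** Fix an index $i$. Let $\nu=\nu_0/h$ for a small constant $\nu_0$, and put $\phi_j=1/\cosh\{\nu(j-i)\}$ and $w=\phi\beta$, with products taken entrywise. Multiply (3) by $\phi_j^2\beta_j$ and sum. By (2), $|\xi_j|\le\epsilon_n\{p'_{\lambda_1}(|\beta_j|)+|\beta_j|\}$, so

$$\kappa_1\langle\phi w,\Sigma\beta\rangle+2\lambda_2\langle D(\phi w),D(w/\phi)\rangle\le\kappa_2\langle\phi w,\Sigma\theta\rangle+\epsilon_n\|w\|^2.\tag{A.4}$$

The matrix with entries $\Sigma_{jk}(\phi_j/\phi_k-1)$ has absolute row and column sums $O(\nu)$. Hence the first term is at least $c\|w\|^2$, and the term containing $\theta$ is at most $C\|w\|\|\phi\theta\|$.

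The discrete product rule gives $\Delta^2(\phi^{\pm1}w)=\phi^{\pm1}(\Delta^2w+E^\pm)$, with $\|E^\pm\|\le C(\nu\|\Delta w\|+\nu^2\|w\|)$. For an integer $1\le k\le p/3$, the identity

$$\Delta w_j=\frac{w_{j+k}-w_j}k-\sum_{l=1}^{k-1}\Big(1-\frac lk\Big)\Delta^2w_{j+l}$$

and its mirror image give $\|\Delta w\|\le C(k\|Dw\|+\|w\|/k)$. Take $k$ to be a small multiple of $1/\nu$, which is allowed because $h=o(p)$. Then $\|E^\pm\|\le\|Dw\|/4+C\nu^2\|w\|$. The second term of (A.4) is therefore at least $-C\lambda_2\nu^4\|w\|^2=-C\nu_0^4\|w\|^2$.

For small $\nu_0$ we conclude that

$$|\beta_i|\le\|w\|\le C\|\phi\theta\|\le Ce^{-\nu\operatorname{dist}(i,\mathcal A)}.$$

The same bound follows for the $i$th entries of $\Sigma\beta$, $\Sigma\theta$ and $D^\top D\beta$. With $C_*\ge2/\nu_0$, at distance at least $d_n$ we obtain

$$|g_j|+2\lambda_2|(D^\top D\beta)_j|+|\beta_j|=o(\lambda_1).$$

If $\beta_j\ne0$, the left side would be at least $\lambda_1$, by (2) and (3). ∎

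The last lemma compares $\beta$ with a discrete form of Silverman's equivalent kernel [14].

**Lemma A.5:** *Assume Conditions A.1–A.3. Let $\beta\in\mathcal S_n$ and $b=\{2\lambda_2/(\kappa_1f)\}^{1/4}\asymp h$. There are complex numbers $\mu=e^{\mathrm i\pi/4}b^{-1}\{1+O(h^{-2})\}$ and $Z$, with $|Z|\asymp B$, such that $Z_j=Ze^{-\mu(j_0-j)}$ satisfies*

$$\beta_j=\operatorname{Re}Z_j+O(\lambda_1+|Z_j|/h),\qquad j_0-2T\le j\le j_0,$$

$$h\Delta\beta_j=\operatorname{Re}(h\mu Z_j)+O(\lambda_1+|Z_j|/h),\qquad j_0-2T\le j<j_0.$$

**Proof:** Let $\omega=r/(1-r)^2$. At interior indices, $(1-\omega\Delta^2)\Sigma v=fv$ for every vector $v$. Apply $1-\omega\Delta^2$ to (3) and use (A.3). For $4\le j\le p-3$, this gives

$$\Pi(\Delta^2)\beta_j=\frac{\kappa_2}{\kappa_1}\theta_j+O(\lambda_1),\qquad\Pi(w)=1+b^4w^2(1-\omega w).\tag{A.5}$$

Extend $\beta$ and $\theta$ by zero to $\mathbb Z$. Then (A.5) holds everywhere except at twelve indices near $1$ and $p$, where the error is $O(h^4)$.

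The polynomial $\Pi$ has conjugate roots $w_\pm=\pm\mathrm ib^{-2}\{1+O(h^{-2})\}$, with $|\Pi'(w_\pm)|\asymp h^2$. If $r>0$, it has a third root $w_3\to1/\omega$, with $|\Pi'(w_3)|\asymp h^4$. For each root $w$, choose $|\zeta|<1$ with $\zeta+\zeta^{-1}-2=w$. The inverse of $\Delta^2-w$ is convolution with $\zeta^{|k|}/(\zeta-\zeta^{-1})$. Here $\zeta_+=e^{-\mu}$ with $\mu$ as stated, and $\zeta_3\to r$. By partial fractions, the inverse of $\Pi(\Delta^2)$ is convolution with

$$\mathcal K_k=\operatorname{Re}(Ae^{-\mu|k|})+A'\zeta_3^{|k|},\qquad|A|\asymp h^{-1},\quad A'=O(h^{-4}),$$

where the last term is absent if $r=0$.

We have $\sum_k(|\mathcal K_k|+h|\Delta\mathcal K_k|)\le C$. So the $O(\lambda_1)$ term in (A.5) contributes $O(\lambda_1)$ to $\beta_j$ and to $h\Delta\beta_j$. The twelve exceptional indices, and the entries of $\theta$ to the left of the gap, contribute $O(h^5e^{-cT/h})=o(\lambda_1)$. The remaining entries contribute $\operatorname{Re}Z_j+O(Bh^{-4}\zeta_3^{j_0-j})$ to $\beta_j$, where

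$$Z=\frac{\kappa_2}{\kappa_1}A\sum_{k\ge1}e^{-\mu k}\theta_{j_0+k}.$$

By Condition A.3 and dominated convergence,

$$\frac1{hB}\sum_{k\ge1}e^{-\mu k}\theta_{j_0+k}=\int_0^\infty t^\alpha e^{-h\mu t}\,dt+o(1)=\frac{\Gamma(\alpha+1)}{(h\mu)^{\alpha+1}}+o(1).$$

This is uniform over $\mathcal S_n$, because $h\mu$ stays in a compact subset of the open right half-plane. Hence $|Z|\asymp B$. Finally, $\Delta Z_j=\mu Z_j+O(|Z_j|/h^2)$, which gives the second expansion. ∎

### Appendix 3. Proofs of the theorems

**Proof of Theorem 2.1:** Shift the indices so that $m=0$, and replace $u_j$ by zero for $j<-3$. This does not affect (4) for $j\ge-1$. Put

$$\eta(t)=t^{-1/2}+t/h.$$

*Step 1: comparison with a continuous function.* By (5) with $i=j$, we have $|\Delta^4u_j|\le C$ for $j\le h$. Thus $|u_j|\le C(j+2)^4$, and (2) gives

$$0\le1-p'_{\lambda_1}(|\beta_j|)/\lambda_1\le|\beta_j|/\lambda_1\le C(j+2)/h.$$

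For a small constant $\delta_0$, it follows that $|e_j|\le(1+\epsilon)/2$ when $-1\le j\le\delta_0h$. So Lemma A.1 applies on this range. Also $|\sum_{i=-1}^je_i|\le Cj\eta(j)$ for $1\le j\le h$.

Define $s(t)=s_{\lfloor t\rfloor}$ and

$$Y(t)=-\frac16\int_0^t(t-t')^3s(t')\,dt'.$$

Then $Y''''=-s$ almost everywhere, and $|Y^{(i)}(t)|\le t^{4-i}$ for $0\le i\le3$. Sum (4) once to compare $\Delta v$ with $Y'''$, and then three more times, using that $t\eta(t)$ increases and $1/t\le\eta(t)$. For $2\le t\le\delta_0h$, with $j=\lfloor t\rfloor$ and $\eta=\eta(t)$, we get

$$\begin{aligned}\Delta v_j&=Y'''(t)+O(t\eta),&v_j&=Y''(t)+O(t^2\eta),\\ \Delta u_j&=Y'(t)+O(t^3\eta),&u_j&=Y(t)+O(t^4\eta).\end{aligned}\tag{A.6}$$

We now work on an interval $I=[t_0,\delta_1h]$. Increasing $t_0$ and decreasing $\delta_1$ makes $\eta$ as small as needed on $I$. We do this finitely many times, keeping the constants in estimates already obtained.

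*Step 2: the zeros of $Y$ are geometrically spaced.* Let $\mathcal E=\{t:|Y(t)|\le C_0t^4\eta(t)\}$, where $C_0$ exceeds the constant in the last estimate of (A.6). Outside $\mathcal E$, both $u_{\lfloor t\rfloor}$ and $s(t)$ have the sign of $Y(t)$, and $|s(t)|=1$. Lemma A.1(a) and (A.6) give $Y'Y''-YY'''\ge ct^5$ on $I$. Hence

$$Y'Y''\ge ct^5,\qquad|Y'|\asymp t^3,\qquad|Y''|\asymp t^2\qquad\text{on }\mathcal E\cap I.\tag{A.7}$$

Around each $t\in\mathcal E\cap I$, we therefore have $|Y'|\ge ct^3$ on $[(1-c)t,(1+c)t]$. So $Y$ has exactly one zero in this interval, and it lies within $Ct\eta(t)$ of $t$. Consequently $\mathcal E\cap I\cap[t,2t]$ has measure at most $Ct\eta(t)$. Sum over dyadic intervals, and enlarge $C$ to cover $[0,t_0]$. This gives

$$\int_0^t|s-\operatorname{sgn}Y|\le Ct\eta(t),\qquad t\in I.\tag{A.8}$$

If $Y>0$ on $[t,16t]\subset I$, then (A.8) and the definition of $Y$ give

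$$Y(16t)\le(16t)^4\{-1/24+1/48+C\eta(16t)\}<0,$$

which is a contradiction. The case $Y<0$ is symmetric. So $Y$ has a zero in every such interval, and its zeros $z_1<z_2<\cdots$ in $I$ satisfy $1+c\le z_{k+1}/z_k\le16$. In particular, $\eta_k=\eta(z_k)$ satisfies $\sum_k\eta_k\le C$.

*Step 3: the perturbed return map.* Let $H=Y'Y'''-(Y'')^2/2+|Y|$. Then $H(0)=0$ and $H'=Y'(\operatorname{sgn}Y-s)$ almost everywhere. By (A.8), $H(t)=O(t^4\eta(t))$.

Put $\gamma_k=|Y'''(z_k)|$ and $\sigma_k=|Y''(z_k)|/\gamma_k^2$. By symmetry, suppose that $Y'(z_k)>0$. The bound on $H$ and (A.7) show that $Y''(z_k)$ and $Y'''(z_k)$ are positive, and that

$$\gamma_k\asymp z_k,\qquad\sigma_k\asymp1,\qquad Y'(z_k)=\gamma_k^3\{\sigma_k^2/2+O(\eta_k)\}.$$

Since $Y>0$ on $(z_k,z_{k+1})$, Taylor's formula and (A.8) give, on that interval,

$$\gamma_k^{-4}Y(z_k+\gamma_k\tau)=P_{\sigma_k}(\tau)+O(\eta_k),\tag{A.9}$$

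with the same error for the first three derivatives. The number $(z_{k+1}-z_k)/\gamma_k$ is of order one, and the positive root of $P_{\sigma_k}$ is unique and simple. Hence this number equals $\tau(\sigma_k)+O(\eta_k)$. Evaluating $P_\sigma'''=1-\tau$ and $P_\sigma''=\sigma+\tau-\tau^2/2$ there gives

$$\gamma_{k+1}/\gamma_k=\tau(\sigma_k)-1+O(\eta_k),\qquad\sigma_{k+1}=F(\sigma_k)+O(\eta_k).$$

By Lemma A.2,

$$|\sigma_{k+1}-\sigma_*|\le|\sigma_k-\sigma_*|/6+C\eta_k.\tag{A.10}$$

Thus $\sum_k|\sigma_k-\sigma_*|\le C$. It follows that $\log\gamma_k=k\log\rho+O(1)$, so $z_k\asymp\rho^k$ and $\eta_k\asymp\rho^{-k/2}+\rho^k/h$. Since $\sqrt\rho<6$, iterating (A.10) now gives $|\sigma_k-\sigma_*|\le C\eta_k$. Therefore

$$\frac{\gamma_{k+1}}{\gamma_k}=\rho+O(\eta_k),\qquad\frac{z_{k+1}-z_k}{\gamma_k}=1+\rho+O(\eta_k),\qquad\max_{[z_k,z_{k+1}]}\frac{|Y|}{\gamma_k^4}=\max_{\tau\ge0}P_{\sigma_*}+O(\eta_k).\tag{A.11}$$

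*Step 4: return to the coefficients.* Within $Cz_k\eta_k$ of $z_k$, the sequence $u$ is strictly monotone, by (A.6) and (A.7). Between these neighbourhoods it has the sign of $Y$. So $u$ changes sign exactly once near each $z_k$, and nowhere in between. There are $O(1)$ indices before $z_1$. With $\delta=\delta_1/2$, we obtain

$$N(0,\delta h)=\frac{\log h}{\log\rho}+O(1)=\frac{\log\lambda_2}{4\log\rho}+O(1).$$

Up to a bounded shift in numbering, the lobes of $u$ match the intervals $[z_k,z_{k+1}]$. Their lengths and heights agree with those of $Y$ to relative error $O(\eta_k)$. The second claim follows from (A.11). ∎

**Proof of Theorem 2.2:** Part (i) is Lemma A.4. By Lemma A.3(b), the set $\{Q_n\le Q_n(0)\}$ is compact and lies in the $\ell_1$ ball of radius $C/\lambda_1$. This proves (iii).

For (ii), let $\beta$ minimize $Q_n$ among vectors supported on $\mathcal A^+$. By Lemma A.3(b), it exists and satisfies $\|\beta\|_1\le C|\mathcal A^+|^{1/2}\le R$. It obeys (3) on $\mathcal A^+$, so Lemma A.4 applies. For $j\notin\mathcal A^+$, we get $(D^\top D\beta)_j=0$ and $|g_j|\le\lambda_1/2<p'_{\lambda_1}(0)$. By continuity, for any vector near $\beta$, setting its entries outside $\mathcal A^+$ to zero does not increase $Q_n$. Hence $\beta$ is a local minimizer on $\mathbb R^p$. ∎

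**Proof of Theorem 2.3:** Let $K_2$ be a large constant. In the notation of Lemma A.5, let $j_1$ be the least index with $|Z_j|\ge K_2\lambda_1$. Since $\log(B/\lambda_1)=O(h)$,

$$j_0-j_1=\frac{\log(B/\lambda_1)}{\operatorname{Re}\mu}+O(h)=\sqrt2\,b\log\frac B{\lambda_1}+O(h).\tag{A.12}$$

In particular, $(j_0-j_1)/h\to\infty$ and $j_0-j_1=o(T)$.

*Step 1: the region next to the block.* Let $\varphi_j=\arg Z_j$, chosen to increase by $\operatorname{Im}\mu$ at each step. For $j_1\le j<j_0$, Lemma A.5 gives

$$\frac{\beta_j}{|Z_j|}=\cos\varphi_j+O\Big(\frac1{K_2}+\frac1h\Big),\qquad\frac{\Delta\beta_j}{|\mu Z_j|}=\cos\Big(\varphi_j+\frac\pi4\Big)+O\Big(\frac1{K_2}+\frac1h\Big).$$

Choose $K_2$ so that both errors are below $1/8$. Where $|\cos\varphi_j|>1/4$, the coefficient $\beta_j$ has the sign of $\cos\varphi_j$. On each remaining stretch, $|\cos(\varphi_j+\pi/4)|>1/2$, so $\beta$ is strictly monotone. Thus every zero in $(j_1,j_0)$ lies between entries of opposite sign, and

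$$N(j_1+h,j_0)=\frac{(j_0-j_1)\operatorname{Im}\mu}\pi+O(1)=\frac1\pi\log\frac B{\lambda_1}+O(1).\tag{A.13}$$

The same estimates show that $\beta_{j_1}$ and $\beta_{j_1+1}$ are not both zero.

*Step 2: the gradient further out.* Let $j_0-T-1\le j\le j_1+h$. By Lemma A.5,

$$|\beta_j|+h|\Delta\beta_j|\le C\lambda_1,\tag{A.14}$$

and $|\beta_k-\beta_j|\le C\lambda_1h^{-1}|k-j|e^{C|k-j|/h}$ for $k\in[j_0-2T,j_0]$. Indices $k$ outside this interval contribute $O(r^{T-1}+r^{j_0-j})$ to $(\Sigma\beta)_j$ and $(\Sigma\theta)_j$. This is $o(\lambda_1/h)$, since $\log(1/\lambda_1)=O(h)$ and both exponents are of larger order than $h$. As $\sum_{k\in\mathbb Z}r^{|k|}=f$, equation (A.3) gives

$$g_j=\xi_j+\kappa_1f\beta_j+O(\lambda_1/h).\tag{A.15}$$

*Step 3: the position of the edge.* By Theorem 2.2(i), $\beta$ vanishes on $[j_0-2T,j_0-d_n]$. Let $m+1$ be the first index after $j_0-T$ with a non-zero coefficient. Then $m$ is an edge, and $m\le j_1$ by Step 1.

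For $m-1\le j\le j_1+h$, equations (3), (A.14) and (A.15) give $|\Delta^4u_j|\le C$. If also $\beta_j\ne0$, then by (2),

$$-s_j\Delta^4u_j=\frac{p'_{\lambda_1}(|\beta_j|)+\kappa_1f|\beta_j|}{\lambda_1}+o(1)\ge c.$$

So Lemma A.1 applies on this whole range, after the entries before $m$ are replaced by zero. Put $t=j-m\ge2$. By (A.14), $|u_j|\le Ch^4$ and $|\Delta u_j|\le Ch^3$. Together with Lemma A.1(a) and (A.1), these give

$$ct^5\le C(t^2h^3+th^4).$$

Hence $t\le Ch$ throughout the range, and $0\le j_1-m\le Ch$.

*Step 4: counting.* By (A.14), $|\beta_{m+j}|\le C\lambda_1(j+2)/h$ for $-1\le j\le h$. So (A.15) and Lemma A.3(a) give (5), with $\epsilon=1/2$ and a fixed $K$. Theorem 2.1 yields

$$N(m,m+\delta h)=\frac{\log\lambda_2}{4\log\rho}+O(1).$$

Lemma A.1(c) and Step 3 give $N(m+\delta h,j_1+h)=O(1)$. Adding (A.13) proves (7).

By Lemma A.1(b) and Step 1, each zero in $(m,j_0)$ accounts for a separate sign change. By (7), there are $O(h)$ such zeros. Therefore

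$$\mathrm{FP}=j_0-m+O(h)=j_0-j_1+O(h).$$

Now (6) follows from (A.12), because $\sqrt2\,b=2\{\lambda_2/(f\varpi(\beta))\}^{1/4}$. ∎
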